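# PrLaT: Private Synthesis from Bayes Networks with Hidden Variables Using $d^{1/2+o(1)}$ Records

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many records are needed to generate a differentially private table with $d$ columns whose joint law is accurate in Wasserstein distance. We consider unknown Bayes networks of bounded treewidth over a fixed finite alphabet, with any number of hidden variables and arbitrary conditional probabilities. We show that $d^{1/2+o(1)}$ records suffice. The exponent is optimal, since it is already needed to release the column means. Without privacy, $d^{o(1)}$ records suffice. Both results follow from a new inequality: the Wasserstein distance between two such models is at most their largest total variation distance on $d^{o(1)}$ columns, plus $o(1)$. The two models may have unrelated graphs. The guarantees are statistical, and our algorithm takes exponential time.

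## 1 Introduction

Synthetic tables are released so that analysts can work without access to sensitive records, and differential privacy (DP; Dwork et al. 2006) limits what such a release reveals. Marginal-based synthesizers fit a graphical model to noisy statistics of a few columns at a time (Zhang et al. 2017; McKenna et al. 2022). Adversarial synthesizers train a generator against a discriminator that sees whole records (Xie et al. 2018).

Jia et al. (2025) combine the two approaches in `PrAda-GAN` and argue that Bayes network structure speeds up convergence in Wasserstein distance. Their key step, Lemma 2 of that paper, replaces general Lipschitz discriminators by sums of functions of ancestor sets. Their bound has estimation term $n^{-1/s}$, up to lower-order factors, where $s$ is the size of the largest ancestor set.

Three difficulties remain. First, a chain already has $s=d$, and the analysis requires $d=o(\log n)$. Second, the cost of privacy enters through an assumed optimization error. Third, every variable of the network must be a column of the table. Real tables omit variables, and a single omitted common cause can make the network on the remaining columns complete.

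We address all three difficulties for discrete networks of bounded treewidth, using the Private Latent Tree synthesizer (`PrLaT`). We prove the following.

- **Local discriminators suffice.** A discriminator that reads $d^{o(1)}$ columns separates two such models as well as any Lipschitz discriminator, up to $o(1)$ (Theorem 1). No mixing, positivity or rank condition is needed.
- **Private synthesis needs $d^{1/2+o(1)}$ records.** The algorithm knows neither the graph nor a variable order, and it tolerates misspecification (Theorem 2). To our knowledge, the best previous bound for this class was of order $d\log d$, even without privacy.
- **The exponent is optimal.** Moreover, bounded treewidth cannot be replaced by bounded in-degree (Theorem 3).

Section 2 discusses earlier work, Section 3 describes the method, and Section 4 states the guarantees. The appendices contain an example and all proofs.

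## 2 Related Work

**Wasserstein and GAN-based methods.** Without structure, private synthesis has Wasserstein error of order $(\varepsilon n)^{-1/d}$, up to logarithms (Boedihardjo, Strohmer, and Vershynin 2024). Rosenblatt, Witter, and Musco (2026) avoid this rate by using the weaker sliced distance. For fully observed networks, Ding, Daskalakis, and Feizi (2021) bound global divergences by sums of local ones. Bartl and Eckstein (2025) obtain Wasserstein rates for fully observed networks with Lipschitz kernels.

**Marginal-based methods.** Private multiplicative weights answers a large family of queries from about $\sqrt d$ records (Hardt and Rothblum 2010). Ghazi et al. (2026) make it efficient when the query family has bounded treewidth. These results control the chosen queries. Theorem 1 turns such control into a guarantee for the joint law.

**Learning tree models.** Learning in total variation needs $\Omega(d)$ records even for independent columns. About $d\log d$ records suffice for trees (Bhattacharyya et al. 2021) and for latent tree Ising models (Choo et al. 2022). Private hypothesis selection (Bun et al. 2019), applied to a cover, gives the same order for our class. Mossel and Roch (2005) learn latent trees efficiently under a nonsingularity condition. Bresler and Karzand (2020) and Boix-Adserà, Bresler, and Koehler (2021) learn the small marginals of fully observed tree Ising models from $O(\log d)$ records.

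**Techniques.** Theorem 1 is a finite, uniform analogue of the finitely determined property of Ornstein (1974). Lemma 1 is standard tree clustering (Frederickson 1985). Lemma 2 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Step 3 in the proof of Theorem 1 is a short-memory argument in the spirit of Sharan et al. (2018). The new ingredients are Lemmas 3 and 4.

## 3 Proposed Method

### 3.1 Problem Definition

We observe $n$ independent records from a law $M$ on $[k]^d$, where $k\ge2$.

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in F)\le e^\varepsilon\Pr(\mathcal A(D')\in F)+\delta$ for every event $F$ and all tables $D,D'$ that differ in one record.

For $S\subseteq[d]$, write $X_S$ for the columns in $S$ and $P_S$ for their law under $P$. With minima over all couplings $(X,X')$ of $P$ and $Q$, define
$$\mathcal W(P,Q)=\min\frac1d\sum_{v}\Pr(X_v\ne X'_v),\qquad \overline{\mathcal W}(P,Q)=\min\max_v\Pr(X_v\ne X'_v).$$
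Thus $\mathcal W$ is the Wasserstein distance for the normalized Hamming metric, and $\mathcal W\le\overline{\mathcal W}\le \mathrm{TV}$. The marginal error of order $R$ is
$$\mathrm{TV}_R(P,Q)=\max_{|S|\le R}\mathrm{TV}(P_S,Q_S).$$
Entropy $H$ and mutual information $I$ use natural logarithms.

### 3.2 Generators and Bayes Network

**Assumption 1.** The columns are $d$ of the variables of a finite Bayes network. Every variable takes at most $q$ values, and the moral graph has treewidth at most $w$.

Examples include hidden Markov models, latent trees, polytrees of bounded in-degree, and mixtures of boundedly many product laws.

**Definition 2.** The class $\mathcal L_{k,d}$ consists of the laws of the leaves of a Markov field with states in $[k]$, on a tree with maximum degree at most three whose leaves are labelled by $[d]$.

Each such law has a sequential generator: root the tree and draw each state given its parent. The class is closed under taking marginals and under duplicating columns.

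Assumption 1 implies $M\in\mathcal L_{k,d}$ with $k=q^{w+1}$. To see this, take a junction tree and regard each bag as one variable. Attach each column as a leaf to a bag containing it, duplicate bags to reduce degrees, and prune branches without columns.

### 3.3 Private Adversarial Fitting

Fix $\alpha,c\in(0,1)$, and put $\beta=\alpha/10$ and $R=\lfloor d^{c/2}\rfloor$. For $S\subseteq[d]$, let $\mathcal N_S\subseteq\mathcal L_{k,|S|}$ be a smallest $\beta$-net in total variation. Following Yatracos (1985), we use the discriminators
$$\mathcal F=\big\{x\mapsto\mathbf 1\{\mu(x_S)>\nu(x_S)\}:\ |S|=R,\ \mu,\nu\in\mathcal N_S\big\}.$$

> **Algorithm 1: `PrLaT`**
>
> **Input:** a table $D$. **Parameters:** $k,\alpha,c,\varepsilon,\delta$.
>
> 1. Run $(\varepsilon,\delta)$-DP multiplicative weights to obtain an estimate $a_f$ of the mean of each $f\in\mathcal F$ on $D$.
> 2. Choose $\widehat Q\in\mathcal N_{[d]}$ minimizing $\max_{f\in\mathcal F}|\mathbb E_{\widehat Q}f-a_f|$.
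>
> **Output:** a sequential generator for $\widehat Q$.

## 4 Theoretical Guarantees

### 4.1 Sufficiency of Local Discriminators

**Theorem 1.** For every $k\ge2$ and $\alpha,c\in(0,1)$ there is $d_0$ such that, for all $d\ge d_0$ and all $P,Q\in\mathcal L_{k,d}$,
$$\mathcal W(P,Q)\le\overline{\mathcal W}(P,Q)\le \mathrm{TV}_{d^c}(P,Q)+\alpha .$$

The difficulty is that a hidden state can affect many columns and still be invisible in every small marginal. Appendix A gives an example.

The proof arranges the columns in a hierarchy with $T$ levels and branching about $m=d^{1/T}$. It grades the information about each hidden state, so that information of grade $j$ can be read from about $m^j$ columns. Two runs of the generator that agree up to grade $j$ at one level can be coupled to agree up to grade $j-1$ at the next. Losing a grade at every level would require reading about $m^T=d$ columns. We show that grades are lost at only an arbitrarily small fraction of the levels.

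### 4.2 Convergence Leveraging Treewidth

**Theorem 2.** For every $k\ge2$ and $\alpha,c\in(0,1)$ there is $d_0$ such that the following holds for $d\ge d_0$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Algorithm 1 is $(\varepsilon,\delta)$-DP. If $M$ is any law on $[k]^d$ and
$$n\ \ge\ \frac{d^{1/2+c}\sqrt{\log(1/\delta)}}{\varepsilon},$$
then with probability at least $0.99$,
$$\overline{\mathcal W}(\widehat Q,M)\le 3\inf_{P\in\mathcal L_{k,d}}\mathrm{TV}(M,P)+\alpha .$$
Under Assumption 1 with $q^{w+1}\le k$, the infimum is zero. If exact empirical means are used in step 1, the same accuracy holds without privacy for $n\ge d^c$.

Let $k$, $1/\alpha$ and $1/c$ grow sufficiently slowly with $d$. Then a single algorithm has error $o(1)$ for every fixed $q$ and $w$, using $d^{1/2+o(1)}\sqrt{\log(1/\delta)}/\varepsilon$ records. Its generator reproduces the mean of every 1-Lipschitz function of a whole record up to this error.

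### 4.3 Optimality

**Theorem 3.** (i) Let $\varepsilon\le1$ and $\delta\le1/(24n)$. An $(\varepsilon,\delta)$-DP algorithm with $\mathbb E\,\mathcal W(\widehat Q,M)\le1/12$ for every product law $M$ on $\{\pm1\}^d$ needs $n\ge\sqrt d/(12\varepsilon)$.

(ii) There is a constant $\alpha_0>0$ and, for infinitely many $d$, a DAG of in-degree two on $d$ observed ternary variables, for which expected error $\alpha_0$ in $\mathcal W$ needs $n=\Omega(d/\log d)$. This holds without privacy and with the DAG known.

Part (i) is the known fingerprinting bound (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015). Together with Theorem 2, it determines the private sample complexity under Assumption 1. For fixed $q\ge2$, $w$, $\varepsilon$ and small $\alpha$, and for $\delta=d^{-2}$, it is $d^{1/2+o(1)}$.

## 5 Conclusion

For discrete Bayes networks of bounded treewidth, private synthesis of the joint law has the same sample exponent as private release of the column means. This remains true with hidden variables and an unknown graph. Our threshold $d_0$ is very large, so the $o(1)$ terms decay slowly. We leave open whether $d^{o(1)}$ can be replaced by a power of $\log d$ for fixed $k$ and $\alpha$, and whether the exponent can be attained in polynomial time.

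## Appendix A: An Example with Hidden Variables

We iterate the secret sharing scheme of Shamir (1979). Let $p\ge3$ be prime, and take a $(p-1)$-ary tree of depth $t$. A node with value $s\in\mathbb F_p$ draws a uniform $a\in\mathbb F_p$ and gives its $i$th child the value $s+ia$. Let $P^{(s)}$ be the law of the $d=(p-1)^t$ leaves when the root has value $s$. Using the pairs $(s,a)$ as states shows that $P^{(s)}\in\mathcal L_{p^2,d}$.

Any set of fewer than $2^t$ leaves has the same law for all $s$. Indeed, at most one child of the root has $2^{t-1}$ or more of these leaves below it, and that child's value is uniform. By induction, the values of the other children do not matter.

On the other hand, two different values at a node give different values to at least $p-2$ children. Hence $\mathcal W(P^{(0)},P^{(1)})\ge1-t/(p-1)$.

Now choose $p$ between $2t+1$ and $4t+2$. With $k=O(\log^2d)$ states, the two laws are at distance at least $1/2$, although their marginals of order $d^{\Omega(1/\log\log d)}$ coincide. So the order $d^c$ in Theorem 1 cannot be replaced by a polynomial in $k$ and $\log d$.

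## Appendix B: Proofs

### B.1 Preliminaries

Let $\mathrm{Ham}(\mu,\nu)$ be the least expected number of differing coordinates over couplings of $\mu$ and $\nu$. It is a jointly convex metric. Conditional laws given null events are chosen arbitrarily.

We use Pinsker's inequality and Marton's (1986) inequality. The latter says that $\mathrm{Ham}(\mu,\nu)\le\sqrt{b\,\mathrm{KL}(\mu\|\nu)/2}$ when $\nu$ is a product of $b$ factors. We also use the following consequence of the triangle inequality:
$$\mathbb E_\mu\,\mathrm{TV}\big(\mu(\cdot\mid Y),\mu'(\cdot\mid Y)\big)\le2\,\mathrm{TV}(\mu,\mu').\tag{1}$$

Fix a tree representing $P\in\mathcal L_{k,d}$. A *cluster* $A$ is a connected subtree with at most three outgoing edges. We also write $A$ for its set of columns and $|A|$ for their number. Its *boundary state* $h_A$ lists the states at the inner endpoints of the outgoing edges. It takes at most $K=k^3$ values.

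Given $h_A$, the inside of $A$ is independent of the outside. If $B_1,B_2,\dots$ are disjoint clusters within $B$, then given $h_B$ and $\mathbf h=(h_{B_i})_i$, their insides are independent with laws $P(\cdot\mid h_{B_i})$. Both facts remain true after conditioning on the values of any columns.

**Lemma 1 (Clustering).** Let $V$ be a set of columns of a cluster, and let $s\ge1$. The cluster can be partitioned into at most $40\max(1,|V|/s)$ clusters, each containing at most $s$ elements of $V$.

*Proof.* Root the cluster. Repeatedly mark a lowest vertex whose subtree contains more than $s$ remaining elements of $V$, and discard those elements. Also mark the root and the inner endpoints of the outgoing edges. Then close the marked set under lowest common ancestors. This gives at most $2(|V|/s+4)$ marks.

Take as pieces the marked vertices and the components of unmarked vertices. There are at most three components per mark. Each component contains at most $s$ elements of $V$. It has one marked neighbor above it and, by the closure, at most one below it. ∎

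Given a cluster $A$ and an integer $T$, put $m=\lceil|A|^{1/T}\rceil$. Apply Lemma 1 recursively and discard clusters without columns. This gives a *hierarchy of depth $T$* with root $A$, in which each cluster has at most $40m$ children. Level $t$ has at most $(40m)^t$ clusters, each with at most $m^{T-t}$ columns, and
$$(40m)^t\,m^{T-t}\le80^T|A|.\tag{2}$$

**Lemma 2 (Screening).** Let $Y$ take at most $a$ values, let $A,E\subseteq[d]$, and let $r\ge1$ and $\xi>0$. There is $S\subseteq A$ with $|S|\le r\log a/\xi$ such that $I(Y;X_U\mid X_{E\cup S})\le\xi$ for every $U\subseteq A$ with $|U|\le r$.

*Proof.* Start with $S=\emptyset$ and add a violating set $U$ while one exists. Each addition lowers $H(Y\mid X_{E\cup S})$ by more than $\xi$. ∎

### B.2 Slow Descent

The next lemma concerns a counter in a random environment. At each time, the environment selects a few positions from which the counter is likely to drop. Even at those positions, the counter usually has a chance to stay. All probability spaces here are finite.

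**Lemma 3 (Slow Descent).** Let $Z_t$ and integers $j_t$ be adapted to a filtration $(\mathcal H_t)$, with $j_{t+1}\in\{j_t,j_t-1\}$. Suppose the law of $Z_{t+1}$ given $\mathcal H_t$ depends only on $t$ and $Z_t$. Let $O_t\subseteq\mathbb Z$ be determined by $t$ and $Z_t$, and put $f_t=\Pr(j_{t+1}<j_t\mid\mathcal H_t,Z_{t+1})$. Suppose that, for some $N>0$ and $p,\eta\in(0,1)$, almost surely:

1. $\mathbb E[\,|O_{t+1}|\mid\mathcal H_t]\le N$;
2. $\mathbb E[f_t\mathbf 1\{j_t\notin O_{t+1}\}\mid\mathcal H_t]\le\eta$;
3. $\Pr(f_t>1-p\mid\mathcal H_t)\le\eta$.

Then $\mathbb E(j_0-j_T)\le13\eta T$ for all $T\ge T_0(N,p,\eta)$.

*Proof.* Write $D_t=j_0-j_t$. We first find $\rho=\rho(N,p,\eta)>0$ such that
$$\Pr(D_\tau\le12\eta\tau)\ge\rho\quad\text{for every }\tau\ge1.\tag{3}$$

Condition on $\mathcal H_0$. Define $g_t\in[0,1]$ by
$$g_t=f_t\mathbf 1\{j_t\notin O_{t+1}\}+\mathbf 1\{j_t\in O_{t+1},\ f_t>1-p\}.$$
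Then $\mathbb E[g_t\mid\mathcal H_t]\le2\eta$. For an integer $y\ge0$, let $p_y=p$ if $j_0-y\in O_{t+1}$, and let $p_y=1$ otherwise. On $\{D_t=y\}$ we have $1-f_t\ge p_y(1-g_t)$.

Let $\mathcal E_t=\sigma(Z_0,\dots,Z_t)$ and put
$$G_t(y)=\Pr(D_t\le y\mid\mathcal E_t),\qquad \bar g(y)=\mathbb E[g_t\mid D_t=y,\mathcal E_{t+1}],$$
with $\bar g(y)=0$ if the conditioning event is null. Given $\mathcal E_t$, the variable $Z_{t+1}$ is independent of $\mathcal H_t$. Hence $\mathbb E[\bar g(y)\mid\mathcal E_t]\le2\eta$, and
$$\begin{aligned}G_{t+1}(y)&\ge G_t(y-1)+p_y(1-\bar g(y))\big(G_t(y)-G_t(y-1)\big)\\&\ge\bar g(y)\,G_t(y-1)+(1-\bar g(y))\,p_y\,G_t(y).\end{aligned}$$

Choose $\gamma\in(0,1)$ with $N(1-p^\gamma)\le\eta$. Concavity of $u\mapsto u^\gamma$ gives
$$G_t(y)^\gamma-G_{t+1}(y)^\gamma\le\bar g(y)\big(G_t(y)^\gamma-G_t(y-1)^\gamma\big)+1-p_y^\gamma .$$
The differences in parentheses are nonnegative, are $\mathcal E_t$-measurable, and sum to one over $y$. Therefore
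$$\Phi_\tau=\sum_{y\ge0}\big(1-G_\tau(y)^\gamma\big)$$
satisfies $\mathbb E\Phi_\tau\le3\eta\tau$. With probability at least $1/2$ we have $\Phi_\tau\le6\eta\tau$. Since $G_\tau$ is nondecreasing, this forces $G_\tau(\lfloor12\eta\tau\rfloor)^\gamma\ge1/2$. So (3) holds with $\rho=2^{-1-1/\gamma}$.

Next, let $v(\tau)$ be the supremum of $\mathbb ED_\tau$ over all processes satisfying the hypotheses. The hypotheses survive conditioning on $\mathcal H_s$ and shifting time. Thus $v$ is subadditive, and $v(\tau)/\tau$ converges to some $v^*$.

Fix $\zeta>0$, and choose $\tau_0$ with $v(\tau_0)\le(v^*+\zeta)\tau_0$. Azuma's inequality, applied to consecutive intervals of length $\tau_0$, gives
$$\Pr\big(D_\tau>(v^*+2\zeta)\tau\big)\to0$$
uniformly over the processes. If $v^*>12\eta$, this and (3) imply
$$v^*\le12\eta\rho+(1-\rho)(v^*+2\zeta),$$
which is false for small $\zeta$. Hence $v^*\le12\eta$. ∎

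### B.3 Forgetting the Boundary State

**Lemma 4 (Forgetting).** Fix $k$ and $\alpha,c\in(0,1)$, and let $d$ be sufficiently large. Let $A$ be a cluster for $P\in\mathcal L_{k,d}$. Let $E\subseteq[d]$ satisfy $I(h_A;X_U\mid X_E)\le\alpha^2$ for all $U\subseteq A$ with $|U|\le d^c$. Then
$$\mathbb E\,\mathrm{Ham}\big(P(X_A\mid X_E,h_A),\,P(X_A\mid X_E)\big)\le2\alpha|A|.$$

*Proof.* If $|A|\le d^c$, take $U=A$ and apply Pinsker's inequality. Otherwise set
$$\eta=\frac{c\alpha}{52},\qquad\theta=\frac{\eta}{20K},\qquad p=\frac{\theta^2}4,\qquad N=8K\theta^{-5/2}.$$
Let $T=T_0(N,p,\eta)$ and $J=\lfloor cT/2\rfloor$. Take a hierarchy of depth $T$ with root $A$. Its parameter $m\ge d^{c/T}$ tends to infinity with $d$. A small constant $\xi>0$ will be chosen in Step 6.

**Step 1: Graded summaries.** For each cluster $B$ at level $t$ we construct summaries $\ell_{B,0},\dots,\ell_{B,J}$, and we put $Z_B=(h_B,\ell_{B,0},\dots,\ell_{B,J})$. Index the children of $B$ by $i$, and let $L_{<j}$ collect the summaries of grade below $j$ of all these children. For a constant $C=C(k,J,\xi)$, the summaries will have the following properties.

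- The summary $\ell_{B,j}$ is a function of $X_E$ and at most $C^{T-t}m^j$ columns of $B$.
- If $t<T$, then $Z_B$ takes at most $C$ values, and for all $i$ and $j$,
$$I\big(Z_B;\,L_{<j},\ell_{i,j}\ \big|\ \ell_{B,\le j},X_E\big)\le2\xi.\tag{4}$$

At level $T$, let every summary equal the single column of the cluster. For $t<T$, proceed in the order $j=J,\dots,0$. Apply Lemma 2 within $B$ to
$$Y=(h_B,\ell_{B,>j}),\qquad r_j=100\,C^{T-t-1}m^j,$$
obtaining a set $S_j$. Partition the simplex of laws of $Y$ into finitely many convex cells, on each of which entropy varies by at most $\xi$. Let $\ell_{B,j}$ be the cell containing $P(Y\mid X_{E\cup S_j})$.

The alphabet sizes produced in this way depend only on $k,J,\xi$. We can therefore fix $C$ in advance, large enough that $Z_B$ takes at most $C$ values and $|S_j|\le C^{T-t}m^j$.

By convexity, $P(Y\mid\ell_{B,j},X_E)$ lies in the same cell as $P(Y\mid X_{E\cup S_j})$. Hence $I(Y;X_{S_j}\mid\ell_{B,j},X_E)\le\xi$, and
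$$I(Y;X_U\mid\ell_{B,j},X_E)\le2\xi\quad\text{for all }U\subseteq B,\ |U|\le r_j.$$
For $m\ge2C$, the variables $L_{<j}$, $\ell_{i,j}$ and $\ell_{B,<j}$ together read at most $(80+1+1)C^{T-t-1}m^j\le r_j$ columns. The chain rule now gives (4).

The summaries of the root read at most $2C^Tm^J\le d^c$ columns for large $d$. Thus
$$I(h_A;\ell_{A,\le J}\mid X_E)\le\alpha^2.\tag{5}$$

From now on, all laws are conditional on $X_E=x$. Unconditional expectations also average over $x$.

**Step 2: An exact generator.** Consider the following rule.

> Given $Z_B=z$, draw the children's boundary states $\mathbf h$ from $P(\mathbf h\mid Z_B=z)$. Then draw the $Z_i$ independently from $P(Z_i\mid h_i)$.

Start from $Z_B\sim P(Z_B\mid h_B=h)$ and apply the rule recursively. Then $\mathbf h$ has law $P(\mathbf h\mid h_B=h)$. By induction from the bottom level, the resulting columns have exactly the law $P(X_B\mid h_B=h)$. Likewise, if $Z_A$ starts with its law under $P$, then every $Z_B$ has its law under $P$. The generated summaries are auxiliary variables and need not be functions of the generated columns.

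**Step 3: Coupling two runs.** Suppose two runs have values $z,z'$ at $B$ whose summaries agree in grades $0,\dots,j$. We couple their next steps as follows.

(a) Couple $L^*\sim P(L_{<j}\mid z)$ and $L'^*\sim P(L_{<j}\mid z')$ maximally. Given these, draw $\mathbf h\sim P(\mathbf h\mid z,L^*)$ and $\mathbf h'\sim P(\mathbf h\mid z',L'^*)$ independently.

(b) In the first run, move $L^*$ along a coupling of $P(L_{<j}\mid z,\mathbf h)$ with the product law $P(L_{<j}\mid\mathbf h)$. Choose this coupling to minimize the expected number of children changed. The result gives the values $\ell_{i,<j}$. Do the same, independently, in the second run.

(c) Independently for each child, couple $\ell_{i,j}\sim P(\cdot\mid h_i,\ell_{i,<j})$ and $\ell'_{i,j}\sim P(\cdot\mid h'_i,\ell'_{i,<j})$ maximally. Complete $Z_i$ and $Z'_i$ independently from their conditional laws.

Conditionally on $(z,z',j)$, each run follows the rule of Step 2.

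To measure the errors, let $\mu_z=P(L_{<j},\ell_{i,j}\mid Z_B=z)$. Let $\bar\mu_z$ be the same law conditioned only on the value of $\ell_{B,\le j}$ in $z$. Let $\tilde\mu_z$ be the law of $(L_{<j},\ell_{i,j})$ obtained by drawing $(L_{<j},h_i)$ given $z$ and then drawing $\ell_{i,j}$ from $P(\cdot\mid h_i,\ell_{i,<j})$. Define
$$e_{i,j}(z)=\mathrm{TV}(\mu_z,\bar\mu_z)+\mathrm{TV}(\mu_z,\tilde\mu_z)+\Pr(\text{(b) changes child }i\mid z).$$

By (4), the first term has mean at most $\sqrt\xi$.

The second term has mean at most $\sqrt{I_i/2}$, where $I_i=I(Z_B;\ell_{i,j}\mid\mathbf h,L_{<j},X_E)$. The variables $\ell_{i,j}$ are independent over $i$ given $(\mathbf h,L_{<j},X_E)$. Hence $\sum_iI_i\le H(Z_B)\le\log C$.

For the third term, use Marton's inequality and $I(Z_B;L_{<j}\mid\mathbf h,X_E)\le\log C$. Its means sum over $i$ to at most $\sqrt{20m\log C}$. Altogether,
$$\sum_i\mathbb E\,e_{i,j}(Z_B)\le40m\,\Delta,\qquad\Delta=\sqrt\xi+\sqrt{(\log C)/m}.\tag{6}$$

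**Step 4: The counter.** Draw $h\sim P(h_A)$. Given $h$, start the two runs from $Z_A\sim P(Z_A\mid h_A=h)$ and $Z'_A\sim P(Z_A)$, coupling their summary vectors maximally. Call the root *live* if these vectors agree, and give it counter $J$.

At a live cluster with counter $j$, use Step 3. Below a cluster that is not live, run the two generators independently and leave the counter unchanged.

For a child $i$ of a live cluster, put $e=e_{i,j}(z)+e_{i,j}(z')$. Call the step to this child *regular* if $e\le\theta^3$. On a regular step, the counter drops by one if $\ell_{i,\le j}\ne\ell'_{i,\le j}$. In all other cases it is unchanged.

The child is live if its parent is live, the step is regular, $\ell_{i,<j}=\ell'_{i,<j}$, and its counter is nonnegative. At a live cluster, the two runs therefore agree in every grade up to the counter. In particular, they agree on every live column.

**Step 5: Checking Lemma 3.** Fix $x$ and a path from the root to a column. Let $Z_t$ be the first run along the path, let $j_t$ be the counter, and let $\mathcal H_t$ be the history of both runs through level $t$. By Step 3, the law of $Z_{t+1}$ given $\mathcal H_t$ depends only on $t$ and $Z_t$. Condition on $\mathcal H_t$, and let $i$ be the next cluster on the path.

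*Condition 1.* For each possible boundary state $g$, put $\lambda^g_{-1}=1$ and
$$\lambda^g_b=\frac{P(\ell_{i,\le b}\mid g)}{P(\ell_{i,\le b}\mid h_i)},\qquad0\le b\le J.$$
Let $O_{t+1}$ be the set of $b$ such that, for some $g$,
$$\lambda^g_{b-1}\ge\theta\quad\text{and}\quad\lambda^g_b<(1-\theta)\lambda^g_{b-1}.$$
Given $h_i$, the sequence $\lambda^g_b$ is a nonnegative supermartingale. Apply the identity $\sqrt y=\frac{1+y}2-\frac12(1-\sqrt y)^2$ to $y=\lambda_b^g/\lambda_{b-1}^g$ and telescope. Omitting terms with $\lambda^g_{b-1}=0$, we get
$$\mathbb E\sum_b\tfrac12\sqrt{\lambda^g_{b-1}}\Big(1-\sqrt{\lambda^g_b/\lambda^g_{b-1}}\Big)^2\le1.$$
Each $b$ that $g$ places in $O_{t+1}$ contributes at least $\theta^{5/2}/8$. Thus $\mathbb E|O_{t+1}|\le N$.

If the parent is not live or the step is not regular, then $f_t=0$ and Conditions 2 and 3 are trivial. So assume a live parent and a regular step, and write $j=j_t$. Since $\bar\mu_z=\bar\mu_{z'}$, with probability at least $1-e$ we have $L^*=L'^*$ and (b) changes child $i$ in neither run.

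*Condition 2.* On that event, the probability of a drop, given $Z_i$ and the outcomes of (a) and (b), is
$$\big(1-\lambda_j^{h'_i}/\lambda_{j-1}^{h'_i}\big)^+.$$
This is at most $\theta$ if $j\notin O_{t+1}$ and $\lambda^{h'_i}_{j-1}\ge\theta$. If instead $\lambda^{h'_i}_{j-1}<\theta$, then
$$P(\ell'_{i,<j}\mid h'_i)<\theta P(\ell'_{i,<j}\mid g)\quad\text{for some }g.$$
This has probability at most $K\theta$, because $\ell'_{i,<j}$ has law $P(\cdot\mid h'_i)$ given $h'_i$. The expectation in Condition 2 is therefore at most $e+\theta+K\theta\le\eta$.

*Condition 3.* The pair $(Z_i,Z'_i)$ is within total variation $e$ of the outcome of the following ideal experiment. Draw $\Lambda\sim P(L_{<j}\mid z)$. Independently draw $h\sim\pi=P(h_i\mid z,\Lambda)$ and $h'\sim\pi'=P(h_i\mid z',\Lambda)$. Then perform (c), with the lower grades of both runs equal to $\Lambda_i$.

Let $\nu_g=P(\ell_{i,j}\mid h_i=g,\ \ell_{i,<j}=\Lambda_i)$, and put
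$$\bar\nu=\sum_g\pi(g)\nu_g,\qquad\bar\nu'=\sum_g\pi'(g)\nu_g,\qquad\hat\nu=\sum_{g:\,\pi'(g)\ge\theta}\pi'(g)\nu_g.$$
Since $\mathrm{TV}(\tilde\mu_z,\tilde\mu_{z'})\le e$, inequality (1) gives $\mathbb E\,\mathrm{TV}(\bar\nu,\bar\nu')\le2e$.

Given $\Lambda$, the value $y=\ell_{i,j}$ has law $\bar\nu$. Therefore
$$\Pr\big(\hat\nu(y)<\bar\nu(y)/2\big)\le2\,\mathbb E\sum_{y}(\bar\nu(y)-\hat\nu(y))^+\le4e+2K\theta.$$
Also, $\Pr(\pi(h)<\theta)\le K\theta$. Outside these two events, some $g$ with $\pi'(g)\ge\theta$ satisfies $\nu_g(y)\ge\bar\nu(y)/2\ge\theta\nu_h(y)/2$. Given $(\Lambda,Z_i)$, the probability of no drop is then
$$\sum_g\pi'(g)\min\{1,\nu_g(y)/\nu_h(y)\}\ge\theta^2/2.$$

Return to the real experiment, and let $F=\{f_t>1-p\}$. This event is determined by $Z_i$, so
$$\frac{\theta^2}4\Pr(F)\ \ge\ \Pr(F,\text{ no drop})\ \ge\ \frac{\theta^2}2\big(\Pr(F)-3K\theta-5e\big)-e.$$
Since $e\le\theta^3$, it follows that $\Pr(F)\le6K\theta+14\theta\le\eta$.

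**Step 6: Conclusion.** A column can fail to be live for three reasons.

First, the root may not be live. By (5), this has probability at most $\alpha/\sqrt2$.

Second, the counter may drop $J+1$ times. By Lemma 3 and Markov's inequality, this has probability at most $13\eta T/(cT/2)=\alpha/2$.

Third, some step from a live cluster may be irregular or have $\ell_{i,<j}\ne\ell'_{i,<j}$. At a given step this has probability at most $4\theta^{-3}\sum_j\mathbb E\,e_{i,j}(Z_B)$, because both runs have the correct marginal law at $B$. By (2) and (6), the expected fraction of columns lost in this way is at most
$$4\theta^{-3}T(J+1)80^T\Delta.$$
Choose $\xi$ small and then $d$ large, so that this is at most $\alpha/2$.

Given $(x,h)$, Step 2 shows that the two runs have laws $P(X_A\mid x,h)$ and $P(X_A\mid x)$. Their expected Hamming distance, averaged over $(x,h)$, is at most $2\alpha|A|$. ∎

### B.4 Proof of Theorem 1

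We first prove the bound for $\mathcal W$. Put $T=\lceil8/c\rceil$, $\beta=\alpha/(11T)$ and $r=d^{c/8}$. Take a hierarchy of depth $T$ on the whole tree of $P$, and define
$$u=\frac{40mTr\log K}{\beta^2},\qquad s=\frac{80^{T+1}u\log K}{\beta^2}.$$
Then $su=O(d^{c/2})$.

**Step 1: Screening the choice of model.** Let a fair bit $Y$ decide whether $X$ is drawn from $P$ or from $Q$. Lemma 2 gives a set $E$ with $|E|\le su/\beta^2\le d^c$ such that $I(Y;X_U\mid X_E)\le\beta^2$ whenever $|U|\le su$.

Let $P^x$ and $Q^x$ be the laws given $X_E=x$, and let $\sigma(x)=\min\{P_E(x),Q_E(x)\}$. Pinsker's inequality and the triangle inequality give
$$\sum_x\sigma(x)\,\mathrm{TV}(P^x_U,Q^x_U)\le2\beta\quad\text{for }|U|\le su.\tag{7}$$
Coupling $X_E$ maximally gives
$$\mathcal W(P,Q)\le\mathrm{TV}(P_E,Q_E)+\frac1d\sum_x\sigma(x)\,\mathrm{Ham}(P^x,Q^x).\tag{8}$$

**Step 2: Hybrid generators.** We choose sets $S_A\subseteq A$ from the top down. At the root take $S_A=\emptyset$, and at level $T$ take $S_A=A$. At the other levels, start with the part of the parent's set that lies in $A$. Enlarge it by Lemma 2 until
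$$I_P(h_A;X_U\mid X_{E\cup S_A})\le\beta^2\quad\text{for all }U\subseteq A,\ |U|\le r.$$
This condition holds trivially at the root and at level $T$. Every set satisfies $|S_A|\le Tr\log K/\beta^2$.

Let $\kappa_A$ be the kernel $P(X_A\mid X_{E\cup S_A})$. At level $T$, take the version that copies the column. Lemma 4 gives
$$\mathbb E_P\,\mathrm{Ham}\big(P(X_A\mid X_{E\cup S_A},h_A),\kappa_A\big)\le2\beta|A|.\tag{9}$$

Define $\Gamma^x_t$ by drawing $X\sim Q^x$ and then redrawing every level-$t$ cluster $A$ independently from $\kappa_A$. Then $\Gamma_0^x=P^x$ and $\Gamma_T^x=Q^x$.

Fix $t<T$, and list the level-$t$ clusters as $A_1,A_2,\dots$. Let $U_a$ be the union of the sets chosen for the children of $A_a$. Thus $S_{A_a}\subseteq U_a$ and $|U_a|\le u$. Let $\kappa_a^+$ be the product of the children's kernels, and put
$$F_a=\bigcup_bS_{A_b}\ \cup\ \bigcup_{b<a}U_b.$$
Reveal $X_{F_1}$ first. Then, for each $a$ in turn, draw $X_{U_a}$ together with both outputs on $A_a$, coupling the outputs optimally. This shows that
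$$\mathrm{Ham}(\Gamma^x_t,\Gamma^x_{t+1})\le\sum_a\mathbb E_{Q^x}\mathrm{Ham}\big(Q^x(X_{U_a}\mid X_{F_a})\,\kappa_a^+,\ \kappa_{A_a}\big).\tag{10}$$

**Step 3: Short memory under $Q$.** Let $V=\bigcup_aU_a$. Apply Lemma 1 to the tree of $Q$ to split $V$ into pieces of size at most $s$. If $|V|\le s$, use a single piece. Let $\widetilde Q^x$ be the product of the laws of the pieces under $Q^x$.

Each piece has mutual information at most $\log K$ with the others. Hence
$$\mathrm{KL}(Q^x_V\|\widetilde Q^x)\le40|V|\log K/s.$$
Let $\Omega_a$ be the part of $F_a$ that lies in pieces meeting $U_a$. Then $|\Omega_a\cup U_a|\le su$ and $\Omega_a\cap A_a=S_{A_a}$. These sets do not depend on $x$.

The kernel $\widetilde Q^x(X_{U_a}\mid X_{F_a})$ depends only on $X_{\Omega_a}$. Among kernels with this property, $Q^x(X_{U_a}\mid X_{\Omega_a})$ has the least expected relative entropy from $Q^x(X_{U_a}\mid X_{F_a})$. The chain rule therefore gives
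$$\sum_aI_a\le40|V|\log K/s,\qquad I_a=I_{Q^x}(X_{U_a};X_{F_a}\mid X_{\Omega_a}).$$

By Pinsker's inequality, replacing $F_a$ by $\Omega_a$ in (10) costs at most $\sum_a|A_a|\sqrt{I_a}$. By Cauchy–Schwarz, $|V|\le(40m)^tu$ and (2), this is at most
$$\Big(d\,m^{T-t}\cdot40(40m)^tu\log K/s\Big)^{1/2}\le\beta d.$$

**Step 4: Passing from $Q$ to $P$.** After this replacement, the $a$th term depends on $Q^x$ only through its marginal on $\Omega_a\cup U_a$. By (1), replacing $Q^x$ by $P^x$ changes the term by at most $3|A_a|$ times the total variation distance between the two marginals. By (7), the total change is at most $6\beta d$ after summing against $\sigma$.

Since $\sigma\le P_E$, it remains to bound each term in expectation under $P$. Write $A=A_a$. Given $h_A$ and $X_{E\cup S_A}$, the columns in $\Omega_a\setminus A$ are independent of $X_A$. By convexity, the term is at most
$$\mathbb E_P\,\mathrm{Ham}\big(P(X_{U_a}\mid X_{E\cup S_A},h_A)\,\kappa_a^+,\ \kappa_A\big).$$

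Apply the triangle inequality through the law $P(X_A\mid X_{E\cup S_A},h_A)$. By (9), its expected distance to $\kappa_A$ is at most $2\beta|A|$. It is also a mixture, over $X_{U_a}$ and the children's boundary states, of the products
$$\bigotimes_{B\text{ child of }A}P(X_B\mid X_{E\cup S_B},h_B).$$
The first argument of $\mathrm{Ham}$ above is the same mixture of the products $\bigotimes_B\kappa_B$. Applying (9) to the children bounds the expected distance between these two mixtures by $2\beta|A|$.

Each level thus contributes at most $(1+6+4)\beta d$ to the sum in (8). Summing over the $T$ levels gives
$$\mathcal W(P,Q)\le\mathrm{TV}_{d^c}(P,Q)+\alpha.$$

**Step 5: One coupling for all columns.** Let $\omega$ be a probability vector on $[d]$. Replace column $v$ by $\lfloor\omega_vd^2\rfloor+1$ copies in both models. The new dimension lies between $d^2$ and $d^2+d$. Apply the bound just proved with parameters $\alpha/2$ and $c/3$. For large $d$, it gives a coupling of $P$ and $Q$ with
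$$\sum_v\omega_v\Pr(X_v\ne X'_v)\le(1+1/d)\big(\mathrm{TV}_{d^c}(P,Q)+\alpha/2\big)\le\mathrm{TV}_{d^c}(P,Q)+\alpha.$$
The left side is bilinear in $\omega$ and the coupling. The minimax theorem now gives the bound for $\overline{\mathcal W}$. ∎

### B.5 Proof of Theorem 2

Step 2 of Algorithm 1 is post-processing, so the algorithm is $(\varepsilon,\delta)$-DP.

We first bound $|\mathcal F|$. After suppressing vertices of degree two, a tree with $R$ leaves has fewer than $2R$ vertices. There are at most $(2R)^{2R}$ such trees. Rounding each conditional distribution within total variation $\beta/(2R)$ changes the joint law by at most $\beta$. Hence
$$\log|\mathcal N_S|=O\big(k^2R\log(kR/\beta)\big)\quad\text{for }|S|=R,\qquad\log|\mathcal F|=O_{k,\alpha}(R\log d).$$

We use the following guarantee for private multiplicative weights (Hardt and Rothblum 2010; see Vadhan 2017). On a finite domain $\mathcal X$, with probability at least $0.995$, it answers all counting queries in $\mathcal F$ with error
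$$O\Bigg(\bigg(\frac{\sqrt{\log|\mathcal X|\,\log(1/\delta)}\ \log|\mathcal F|}{\varepsilon n}\bigg)^{1/2}\Bigg).$$
Here $\log|\mathcal X|=d\log k$, so this error is at most $\beta$ for large $d$.

By Hoeffding's inequality, $n\ge d^c$ records make all empirical means over $\mathcal F$ accurate to $\beta$, with probability at least $0.995$. Thus, with probability at least $0.99$, we have $|a_f-\mathbb E_Mf|\le2\beta$ for all $f\in\mathcal F$. The same holds for the nonprivate variant.

On this event, fix $P\in\mathcal L_{k,d}$ and put $\tau=\mathrm{TV}(M,P)$. Then $|\mathbb E_Pf-a_f|\le\tau+2\beta$ for all $f$. The choice of $\widehat Q$ gives $|\mathbb E_{\widehat Q}f-a_f|\le\tau+3\beta$ for all $f$.

For $|S|=R$, choose $\mu,\nu\in\mathcal N_S$ within $\beta$ of $\widehat Q_S$ and $P_S$ respectively. Let $f$ be the corresponding discriminator. It attains $\mathrm{TV}(\mu,\nu)$, so
$$\mathrm{TV}(\widehat Q_S,P_S)\le|\mathbb E_{\widehat Q}f-\mathbb E_Pf|+4\beta\le2\tau+9\beta.$$
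Theorem 1, with parameters $\beta$ and $c/2$, gives $\overline{\mathcal W}(\widehat Q,P)\le2\tau+10\beta$. Since $\overline{\mathcal W}(P,M)\le\tau$, the triangle inequality completes the proof. ∎

### B.6 Proof of Theorem 3

**(i)** Draw the mean vector $\vartheta$ uniformly from $[-1,1]^d$, and let $\hat\vartheta$ be the mean vector of $\widehat Q$. Since $\|\hat\vartheta-\vartheta\|_1\le2d\,\mathcal W(\widehat Q,M)$, we have
$$\mathbb E\langle\vartheta,\hat\vartheta\rangle\ge d/3-d/6=d/6.$$
Write $X^{(1)},\dots,X^{(n)}$ for the records. Differentiating the likelihood and integrating by parts gives
$$\sum_{i}\mathbb E\langle\hat\vartheta,X^{(i)}-\vartheta\rangle=\sum_v\mathbb E\big[(1-\vartheta_v^2)\,\partial_v\mathbb E(\hat\vartheta_v\mid\vartheta)\big]=2\,\mathbb E\langle\vartheta,\hat\vartheta\rangle\ge d/3.$$

Each inner product on the left is at most $2d$ in absolute value. If the algorithm is run with record $i$ redrawn, the $i$th inner product has mean zero and mean absolute value at most $\sqrt d$. Applying privacy to its positive and negative parts bounds the original mean by $2\varepsilon\sqrt d+4d\delta$. Thus $d/3\le2n\varepsilon\sqrt d+d/6$, which is the claim.

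**(ii)** By the Gilbert–Varshamov bound, there are words $y(1),\dots,y(N)\in\{0,1\}^b$ at pairwise distance at least $b/4$, with $b=O(\log N)$. Draw an index $Y$ from an arbitrary law $\pi$ on $[N]$. For $i\le2N$ and $j\le b$, set $X_{ij}=\ast$ if $i<Y$, and $X_{ij}=y_j(Y)$ otherwise. There are $d=2Nb$ columns.

This law is a Bayes network in which $(i,j)$ has parents $(i-1,j)$ and $(i,j-1)$, where these exist. Indeed, $(X_{i1})_i$ is a Markov chain, and every other entry is a function of its parents.

Distinct values of $Y$ give records that differ in at least $d/8$ columns. So the laws corresponding to $\pi$ and $\pi'$ are at Wasserstein distance at least $\mathrm{TV}(\pi,\pi')/8$. Projecting an estimate with expected error $\alpha_0$ onto this family therefore estimates $\pi$ with expected total variation error at most $16\alpha_0$. For a small constant $\alpha_0$, the standard lower bound for learning a distribution on $N$ points gives $n=\Omega(N)=\Omega(d/\log d)$. ∎
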